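# Predictive Surrogates for Entropies of Noisy Quantum Circuits: von Neumann versus Rényi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive surrogates learn the mean values of a noisy parametrized circuit from data. Liao et al. proved that, at fixed noise and accuracy, their cost for local observables is polynomial in the number $d$ of independent uniform angles. They asked whether surrogates extend to purity, entanglement entropy and stabilizer entropy. We study this question for Pauli noise of strength $\gamma$ with $p_X=p_Y\le p_Z$, which includes dephasing and depolarizing noise. The guarantee extends to purity and, given labels, to the von Neumann entropy of a few qubits conditioned on a region of any size. It fails for the second Rényi entropy. For $K$ qubits and mean squared error $\epsilon$, the optimal number of features of a linear surrogate is $\exp\Theta(\Lambda\log(2d/\Lambda))$ with $\Lambda=K/(\gamma\epsilon)$, provided that $\gamma\le1/2$, $d\ge K/\gamma$ and $1\le\epsilon\le cK$. The lower bound uses one correlated Pauli channel, as their model permits. With noiseless Clifford gates and any fixed $0<\gamma<1$, the conditional Rényi entropy of a single qubit can still encode any NP predicate. Hence, if one-way permutations secure against polynomial-size circuits exist, this entropy has no polynomial-size surrogate with error $0.01$, however much data is available. Under the same assumption, the Rényi and stabilizer entropies of $K$ qubits have none with error $K^{1-\eta}$, for any $\eta>0$.

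## I. Introduction

Time on a quantum processor is scarce, so it is useful to replace the processor by a classical model trained on its output. Liao et al. [1], building on Ref. [2], showed that noise helps in this task. When each of $d$ independent uniform rotations is followed by Pauli noise of strength $\gamma$, a bounded local mean value is captured to error $\epsilon$ by a trigonometric polynomial of degree $O(\gamma^{-1}\log(1/\epsilon))$. The number of qubits plays no role.

Many experiments, however, target entropies. These are usually accessed through the second Rényi entropy, which can be measured with two copies or with randomized measurements [3]. Existing results on such quantities fall into two groups. The theory of circuit surrogates [1,2,4,5] gives upper and lower bounds, but for mean values. Hardness results for entropies [6,7] concern a state whose description is the input, so they do not rule out a model tailored in advance to one circuit. The outlook of Ref. [1] names purity, entanglement entropy and stabilizer entropy as the next targets. This leads to the question:

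> *Which nonlinear properties does noise make predictable, and at what cost?*

We show that the answer depends on which entropy is used. Consider the entropy of one qubit conditioned on $K$ others. Its von Neumann version has a surrogate whose degree does not depend on $K$. Its Rényi version needs degree proportional to $K$, and it can encode an arbitrary NP predicate of the angles at every fixed noise strength below complete dephasing.

The reason is that a Rényi entropy is a free energy. Noise weakens the couplings of the associated spin model, but the couplings still depend on the exact angles. The uncertainty relation between $X$ and $Y$ supplies a repulsive interaction, and with it the spin model can be programmed to solve maximum independent set.

## II. Main results

### A. Problem setup

We use the circuit model of Ref. [1],
$$\tilde{\mathcal U}(x)=\tilde{\mathcal V}_{d+1}\circ\bigcirc_{l=1}^d\big(\mathcal N_P\circ\mathcal R_Z(x_l)\circ\tilde{\mathcal V}_l\big),\qquad x\sim\mathrm{Unif}[-\pi,\pi]^d .$$
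Each $\tilde{\mathcal V}_l$ is a Clifford circuit followed by an arbitrary multi-qubit Pauli channel. The closing block fits the format of Ref. [1] after adding one rotation on an idle qubit. Throughout, the single-qubit Pauli channel $\mathcal N_P$ satisfies
$$p_X=p_Y\le p_Z,\qquad \gamma:=2(p_X+p_Z)\in(0,1).\tag{1}$$

Let $\rho_A(x)$ be the output state on a set $A$ of qubits. For $t\in\{2,4\}$, let $W_t=\sum_P\mathrm{Tr}(P\rho_A)^t$, where $P$ runs over the Pauli strings on $A$. We consider the purity $\mathrm{Tr}\rho_A^2=2^{-|A|}W_2$, and
$$S_2(A)=-\ln\mathrm{Tr}\rho_A^2,\qquad M_2(A)=\ln W_2-\ln W_4 .$$
The second quantity is the stabilizer Rényi entropy in its mixed-state form [8]. For a set $Q$ disjoint from $A$, we write
$$S(Q|A)=S(QA)-S(A),\qquad S_2(Q|A)=S_2(QA)-S_2(A),$$
where $S$ is the von Neumann entropy.

The risk of a surrogate $h$ for a target $F$ is $\mathsf R(h)=\mathbb E_x|h(x)-F(x)|^2$. A *linear surrogate of dimension $D$* is chosen from a $D$-dimensional function space that does not depend on the circuit. This covers both surrogates of Ref. [1], and every kernel predictor spanned by $D$ randomly drawn training inputs.

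### B. Surrogates for nonlinear properties

Nonlinear targets contain higher harmonics of each angle. We therefore keep the frequencies $\Omega_\Lambda=\{k\in\mathbb Z^d:|k|^2\le\Lambda\}$ and use
$$h(x)=\frac1n\sum_{i=1}^n y^{(i)}\sum_{k\in\Omega_\Lambda}\cos\big(k\cdot(x-x^{(i)})\big),\tag{2}$$
where $y^{(i)}$ is an estimate of $F(x^{(i)})$. The formal statement and proof of the following theorem are in Supplementary Material (SM) B.

**Theorem 1 (Informal).** *Under Eq. (1), with labels bounded by $B$ and of small bias, $n=4B^2|\Omega_\Lambda|/\epsilon$ examples give expected risk at most $\epsilon$ for the following thresholds.*

| Target | Threshold $\Lambda$ |
|---|---|
| purity of any region | $(2/\gamma)\ln(2/\epsilon)$ |
| $S(Q\vert A)$, for any region $A$ | $10\lvert Q\rvert^2/(\gamma\epsilon)$ |
| $S_2(A)$, $M_2(A)$ or $S_2(Q\vert A)$, on at most $K$ qubits | $50K/(\gamma\epsilon)$ |

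Since $|\Omega_\Lambda|=d^{O(\Lambda)}$, the first two rows have polynomial cost at fixed $\gamma$, $\epsilon$ and $|Q|$. Sums and differences of the second row give the coherent information and the mutual information of $Q$ with regions of any size.

**Remark.** The theorem counts labelled examples. One swap test gives a label for the purity, whereas a label for an entropy may need a number of shots exponential in the size of the region. The truncated series is a small surrogate whatever it costs to find.

### C. The Rényi threshold is optimal

For mean values, Ref. [1] pays for the size $K$ of the region through a prefactor $9^K$. In the last row of Theorem 1, $K$ appears in the exponent of $d$. The next theorem, proved in SM C, shows that this is unavoidable.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Assume Eq. (1), $\gamma\le1/2$ and $d\ge K/\gamma$. Let the target be either $S_2(A)$ with $|A|\le K$ and $1\le\epsilon\le cK$, or $S_2(Q|A)$ with $|Q|=1$, $|QA|\le K$, $K\ge1/c$ and $\epsilon=0.01$.*

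*(a) A linear surrogate that attains risk $\epsilon$ on all circuits has dimension at least*
$$\frac12\binom{d}{\lceil cK/(\gamma\epsilon)\rceil}.$$

*(b) There is a fixed circuit, in which only one multi-qubit Pauli channel is unknown, for which any scheme that describes surrogates of risk $\epsilon$ needs at least $2^{cK/\epsilon}$ bits in the worst case.*

*(c) If $K^{0.99}\le\epsilon\le cK$, then (a) holds for both $S_2(A)$ and $M_2(A)$ even when all Clifford gates are noiseless.*

In these ranges, Theorems 1 and 2(a) fix the logarithm of the optimal dimension at $\Theta(\Lambda\log(2d/\Lambda))$ with $\Lambda=K/(\gamma\epsilon)$. Part (b) applies to every kind of model, including neural networks. Together with Theorem 1, it separates $S_2(Q|A)$ from $S(Q|A)$ exponentially in $K$, with no complexity assumption.

### D. Hardness at every noise strength

The channel in Theorem 2(b) has an exponentially long description. We now remove it. Call a circuit *elementary* if it starts from $|0\cdots0\rangle$ and consists of a single layer of noisy rotations together with noiseless Clifford gates.

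A *polynomial-size surrogate* is a Boolean circuit that reads binary digits of the angles and outputs a number. Its size is polynomial in that of the quantum circuit, on which it may depend in any way. The following theorem is proved in SM D.

**Theorem 3.** *Fix any noise satisfying Eq. (1), and any $\eta>0$.*

*(a) For every language $\mathcal L\in\mathrm{NP}$ and length $L$, there are an elementary circuit of size $\mathrm{poly}(L)$, a qubit $Q$, a region $A$ and a map $z^*$ such that $z^*(x)$ is uniform on $\{\pm1\}^L$ and*
$$\mathbb E_x\big|S_2(Q|A)-\ln2\cdot\mathbf 1[z^*(x)\notin\mathcal L]\big|\le1/L .$$

*(b) Suppose that all elementary circuits have polynomial-size surrogates for one of the following: $S_2(Q|A)$ with $|Q|=1$ at risk $0.01$; $S_2(A)$ at risk $|A|^{1-\eta}$; or $M_2(A)$ at risk $|A|^{1-\eta}$. Then polynomial-size Boolean circuits decide every NP language on 90% of the inputs of each length. In particular, no one-way permutation is secure against polynomial-size circuits.*

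The exponent in $|A|^{1-\eta}$ is optimal, since Theorem 1 reaches any fixed multiple of $|A|$ with polynomial size.

**Remark.** For $\gamma\ge1-1/\sqrt2$, the hard states are mixtures of stabilizer states. The hardness therefore persists when the processor itself is classically simulable.

### E. Implications for experiments

For $K=\Theta(\log d)$, the Rényi entropy at any one setting can be measured with polynomially many shots. Yet at fixed $\gamma\le 1/2$ and $\epsilon=1$, a linear surrogate for it needs $d^{\Theta(\log d)}$ features in the worst case. Nor does a purity surrogate resolve the problem, because a purity of order $2^{-K}$ must be known to comparable accuracy before its logarithm is taken.

Rényi entropies are also used as proxies for the coherent information of noisy codes [9]. Our results show that the proxy can be exponentially harder to represent than the quantity it replaces.

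## III. Discussion and outlook

For the noise in Eq. (1), the polynomial guarantee of Ref. [1] extends to purity and to conditional von Neumann entropies of small systems. It does not extend to Rényi entropies of large regions or, under a standard assumption, to stabilizer entropies.

Several questions remain. We have no matching lower bound for the von Neumann row of Theorem 1. For the unconditional von Neumann entropy of $K$ qubits, that row only gives $\Lambda=O(K^2/(\gamma\epsilon))$. For $\epsilon<K^{0.99}$, our tight bound uses correlated noise, and we do not know whether this is necessary. Finally, our hard circuits use long-range Clifford gates, so shallow local circuits may behave better.

---

## SM A. Preliminary

### 1. Notation

We write $\|F\|_p=(\mathbb E|F|^p)^{1/p}$, and $|v|$ for the Euclidean norm of a vector. The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$.

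### 2. Literature review

**Surrogates and simulators.** The damping of high-degree terms by noise is due to Fontana et al. [10], and truncation based on a gradient bound is taken from Ref. [2]. Refs. [4,5] prove sample lower bounds for mean values. Treating dephasing as a random shift of the angle is standard in metrology [11]. Equation (4) below is the level-one inequality of Boolean analysis [12] in Gaussian form. Our proof for $S(Q|A)$ parallels known dimension-free bounds on the conditional entropy variance [13].

**Hardness of entropies.** Ref. [6] bases the hardness of entropy estimation on learning with errors, and Ref. [7] proves worst-case hardness of stabilizer entropies for tensor networks. Ref. [14] reduces independent set to a different stabilizer problem. Theorem 3 differs from these in fixing the circuit, allowing unlimited preprocessing, and averaging over uniform angles under noise.

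**Borrowed tools.** The mapping from Rényi entropies to spin models follows the idea of random tensor networks [15]. The freezing in Lemma 3 is that of the random energy model [16]. The graph in Lemma 5 is the consistency graph of Ref. [17], and the last step of Theorem 2(a) is a standard dimension argument [18].

## SM B. Learnability of nonlinear properties (Proof of Theorem 1)

**Theorem (Formal statement of Theorem 1).** *Assume Eq. (1), with any initial state. Take $F$ and $\Lambda$ from the table, with $\epsilon\le1$ for the purity. Suppose that the examples are independent, the inputs are uniform, $|y|\le B$ and $|\mathbb E[y|x]-F(x)|\le\sqrt\epsilon/2$. If $n\ge4B^2|\Omega_\Lambda|/\epsilon$, then Eq. (2) satisfies $\mathbb E\,\mathsf R(h)\le\epsilon$. Moreover, $|\Omega_\Lambda|\le\binom{2d+\lceil\Lambda\rceil}{\lceil\Lambda\rceil}$.*

The proof uses two lemmas.

**Lemma 1.** *The output state equals $\mathbb E_\xi\,\tau(x+\sigma\xi)$, where $\tau$ is a continuous periodic family of states and $\sigma^2\ge\gamma$.*

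**Lemma 2.** *The Fourier coefficients of the purity satisfy $\sum_{|k|^2>\Lambda}|\hat F(k)|^2\le e^{-\gamma\Lambda/2}$. At every $x$, we have $|\nabla S(Q|A)|^2\le5|Q|^2/\gamma$, and $|\nabla F|^2\le25K/\gamma$ for the targets in the last row of the table.*

*Proof of Theorem 1.* Parseval's identity gives $\sum_{|k|^2>\Lambda}|\hat F(k)|^2\le\mathbb E|\nabla F|^2/\Lambda$. By Lemma 2, the truncation error is at most $\epsilon/2$ in every row.

The coefficients of $h$ are the empirical means of $ye^{-ik\cdot x}$. Their squared biases sum to at most $\epsilon/4$ by Bessel's inequality. Their variances sum to at most $B^2|\Omega_\Lambda|/n\le\epsilon/4$.

Finally, $\sum_l|k_l|\le|k|^2$, so the positive and negative parts of $k$ form $2d$ nonnegative integers with sum at most $\Lambda$. This gives the count. ∎

### 1. Noise as a Gaussian shift (Proof of Lemma 1)

The channel $\mathcal N_P$ equals a $Z$ flip with probability $\delta=p_Z/(1-2p_X)<1/2$, followed by the Pauli channel with error probabilities $(p_X,p_X,0)$. The flip equals the average of $\mathcal R_Z(\sigma\xi_l)$ when $e^{-\sigma^2/2}=1-2\delta$. Thus $\sigma^2\ge4\delta\ge4p_Z\ge\gamma$. Let $\tau$ be the output with these flips removed. ∎

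### 2. Gradient bounds (Proof of Lemma 2)

*Purity and Rényi entropies.* Let $f=\mathrm{Tr}\rho_A^2$ with $t=2$, or $f=4^{-|A|}W_4$ with $t=4$. By Lemma 1, $f$ is the average of a function of $t$ independent Gaussian shifts of $x$. This function takes values in $[0,1]$. For $t=2$ it is the overlap of two states, and for $t=4$ it is the expectation of the projector $4^{-|A|}\sum_PP^{\otimes4}$ in a product of four states.

The mean of the $t$ shifts is independent of their differences. Averaging over the differences gives
$$f(x)=\mathbb E_\xi\,\varphi(x+\sigma\xi/\sqrt t),\qquad0\le\varphi\le1.\tag{3}$$
For $t=2$, this implies $\hat f(k)=e^{-\sigma^2|k|^2/4}\hat\varphi(k)$, which proves the first claim.

Let $\nu$ be the Gaussian measure reweighted by $\varphi/f(x)$. Equation (3) gives $\nabla\ln f=(\sqrt t/\sigma)\,\mathbb E_\nu\xi$. For a unit vector $v$ and $\lambda>0$, Jensen's inequality gives
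$$\lambda\,\mathbb E_\nu[v\cdot\xi]\le\ln\mathbb E_\nu e^{\lambda v\cdot\xi}\le\lambda^2/2+\ln(1/f).$$
Optimizing over $\lambda$ and $v$ yields
$$|\nabla\ln f|^2\le(2t/\gamma)\ln(1/f).\tag{4}$$
Since $W_t\ge1$, we have $f\ge2^{-tK/2}$. Hence $|\nabla\ln W_t|\le t\sqrt{K\ln2/\gamma}$. The triangle inequality and $36\ln2<25$ give the last claim.

*Conditional von Neumann entropy.* By Lemma 1, the supports of $\rho_{QA}(x)$ and $\rho_A(x)$ do not depend on $x$, so their entropies are smooth. Fix $x$ and put $\mathsf K=\ln\rho_A-\ln\rho_{QA}$, with logarithms taken on the supports. Let $\phi(\xi)=\mathrm{Tr}[\tau_{QA}(x+\sigma\xi)\mathsf K]$. Then
$$\nabla S(Q|A)=\mathrm{Tr}(\mathsf K\,\nabla\rho_{QA})=\mathbb E[\xi\phi]/\sigma .$$
By Bessel's inequality, this has norm at most $\|\phi\|_2/\sigma$.

Every state $\tau$ supported within $\rho_{QA}$ satisfies
$$\mathrm{Tr}(\tau\mathsf K)=S(Q|A)_\tau+D(\tau\|\rho_{QA})-D(\tau_A\|\rho_A).\tag{5}$$
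Put $a=|Q|\ln2$, so that $|S(Q|A)_\tau|\le a$. Data processing in Eq. (5) gives $\phi\ge-a$.

Now suppose that the event $\{\phi>a+\lambda\}$ has probability $p>0$. The average state conditioned on this event is at most $\rho_{QA}/p$, so its relative entropy to $\rho_{QA}$ is at most $\ln(1/p)$. Equation (5) then gives $p\le e^{-\lambda}$. Therefore $\|\phi\|_2\le a+\sqrt2\le\sqrt5\,|Q|$. ∎

## SM C. Optimality of the Rényi threshold (Proof of Theorem 2)

All hard circuits begin in the same way. Each *data qubit* $j$ is prepared in $|+\rangle$ and receives $r$ noisy rotations, whose angles sum to $\theta_j$. Unused angles act on an idle qubit. The $\theta_j$ are independent and uniform, and the Bloch vector of qubit $j$ is $(\kappa\cos\theta_j,\kappa\sin\theta_j,0)$ with $\kappa=(1-\gamma)^r$. Below, $C$ denotes constants that depend only on a positive lower bound for $\kappa$.

For $t\in\{2,4\}$, put $u_j=(\kappa\cos\theta_j)^t$ and $v_j=(\kappa\sin\theta_j)^t$. Select $L$ disjoint blocks of $m$ data qubits, and define
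$$b_i=\frac12\sum_{j\in\text{block }i}\ln\frac{1+u_j}{1+v_j},\qquad\Gamma=\frac12\sum_{i=1}^L\sum_{j\in\text{block }i}\ln\big[(1+u_j)(1+v_j)\big].$$
To *flip* block $i$ is to add $\pi/2$ to one angle of each of its qubits. This preserves the uniform measure and $\Gamma$, and it negates $b_i$.

Let $\mathcal C\subseteq\{\pm1\}^L$ have minimum Hamming distance $D_{\mathcal C}$. The $b_i$ are independent and have no atoms, so $z\cdot b$ almost surely has a unique maximizer $z^*(x)\in\mathcal C$. For $\Delta\ge1$ and $g:\mathcal C\to\{0,1\}$, define
$$\Psi_g=\max_{z\in\mathcal C}\big[z\cdot b+\Delta g(z)\big],\qquad\Psi^{\rm soft}_g=\ln\sum_{z\in\mathcal C}e^{z\cdot b+\Delta g(z)} .$$
The subscript $0$ refers to $g\equiv0$. Let $G(z)\propto e^{z\cdot b/\Delta}$ be the Gibbs distribution on $\mathcal C$, and let $\omega=1-G(z^*)$.

**Lemma 3 (Freezing).** *We have $\mathbb E\omega\le CL\Delta/(D_{\mathcal C}\sqrt m)$ and*
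$$\|\Psi_g-\Psi_0-\Delta g(z^*)\|_2\le2\Delta\sqrt{\mathbb E\omega}.$$
*The second bound also holds for $\Psi^{\rm soft}$.*

**Lemma 4 (Correlated noise).** *Let $t=2$. For each $g$, a Pauli channel on a region $A$ of $Lm+L$ qubits gives*
$$S_2(A)=c_g-\Gamma-\Psi_g^{\rm soft},$$
*where the constant $c_g$ depends on $g$ only through $|g^{-1}(1)|$. With one more qubit $Q$ and $\Delta=1$, another Pauli channel gives $|S_2(Q|A)-g(z^*)\ln2|\le\omega$.*

For the third lemma, let $A$ consist of all data qubits, and label the Pauli $X^aY^b$ by $(a,b)\in\mathbb F_2^2$. Given a subspace $\mathcal G$ of Pauli strings, apply a uniformly random Pauli from its commutant $\mathcal G^\perp$. This is a Clifford operation of polynomial size, in which ancillas in $|+\rangle$ outside $A$ control the generators of $\mathcal G^\perp$. Exactly the Paulis in $\mathcal G$ survive, so
$$W_t(\mathcal G)=\sum_{P\in\mathcal G}w(P),\qquad w(P)=\prod_jw_j(P_j),\tag{6}$$
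where $w_j$ takes the values $1,u_j,v_j,0$ on $I,X,Y,Z$.

**Lemma 5 (Noiseless Clifford gates).** *Take a NAND circuit with $s$ wires, among them $z_1,\dots,z_L$ and an output $o$. Let $\mathcal C$ be the set of attainable $z$, and let $g(z)=1$ if some input gives both $z$ and $o=\mathrm{true}$. Let $m\ge C$ and $1\le\Delta=T\ln2\le\sqrt m$, with $T$ an integer.*

*Then, on at most $Lm+Cs^2m^{2/3}$ data qubits, there are subspaces $\mathcal G_0\subseteq\dots\subseteq\mathcal G_T$, each of index at most two in the next, and a constant $c_0$, such that*
$$\ln W_t(\mathcal G_0)\approx c_0+\Gamma+\Psi_0,\qquad\ln W_t(\mathcal G_T)\approx c_0+\Gamma+\Psi_g .$$
*If $t=4$, then also $\ln W_2(\mathcal G_T)\approx\mathrm{const}$. Here $\approx$ means equality up to an error of $2$-norm at most $Cs^4m^{1/3}$.*

Taking $t=2$ for $S_2(A)$ and $t=4$ for $M_2(A)$, Lemmas 3 and 5 show that each of these targets has the form
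$$F=\mathrm{const}-\Gamma-\Psi_0-\Delta g(z^*)+\mathrm{err},\qquad\|\mathrm{err}\|_2\le Cs^4m^{1/3}+2\Delta\sqrt{\mathbb E\omega}.\tag{7}$$

*Proof of Theorem 2.* **Parameters.** Set $r=\lfloor1/(2\gamma)\rfloor$. Then $r\ge1/(4\gamma)$ and $\kappa\ge1/2$, so all constants are absolute. For the unconditional targets, choose $\Delta\in[6\sqrt\epsilon,7\sqrt\epsilon]$ to be a multiple of $\ln2$. For $S_2(Q|A)$, choose $\Delta=1$.

Let $m$ be the least even integer above $C_1\Delta^2$, for a large constant $C_1$, and let $L=\lfloor K/(2m)\rfloor$. Then $L=\Theta(K/\epsilon)$, and $L$ is large when $c$ is small. The constructions use at most $K$ qubits in the region and at most $rK<d$ angles.

By the Gilbert–Varshamov bound, there is a multiplicative subgroup $\mathcal C$ of size $2^{\lceil L/4\rceil}$ with $D_{\mathcal C}\ge L/8$. Flipping the blocks in which a codeword $z$ equals $-1$ sends $z^*$ to the product $zz^*$. It fixes $\Gamma$, $\Psi_0$ and $\Psi_0^{\rm soft}$. In particular, $z^*$ is uniform on $\mathcal C$.

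For large $C_1$, Lemma 3 gives $\sqrt{\mathbb E\omega}\le1/80$. With Lemma 4, each of the two targets can therefore be arranged to satisfy
$$F_g=F_{\rm inv}\pm a\,g(z^*)+\mathrm{err},\qquad a\ge6\sqrt\epsilon,\quad\|\mathrm{err}\|_2\le a/20.\tag{8}$$
Here $a=\Delta$ for $S_2(A)$, and $a=\ln2$ for $S_2(Q|A)$. The function $F_{\rm inv}$ is invariant under codeword flips and is the same for all balanced $g$.

**Part (b).** A greedy choice gives $2^{\Omega(|\mathcal C|)}$ balanced functions $g$ that pairwise differ on at least a quarter of $\mathcal C$. By Eq. (8), their targets are at distance at least $a/2-a/10>2\sqrt\epsilon$. No surrogate serves two of them, so some description needs $\Omega(2^{L/4})$ bits.

**Part (a).** The characters of $\mathcal C$ have the form $\chi(z)=\prod_iz_i^{y_i}$ with $y\in\{0,1\}^L$. For large $L$, fewer than $2^{L/4}$ vectors $y$ have weight at most $L/32$. Hence some character $\chi$ is represented only by vectors of larger weight.

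Take $g=(1+\chi)/2$, $F=F_g$ and $\psi=\chi(z^*)$. The function $\psi$ has norm one and is orthogonal to every invariant function. Equation (8) therefore gives $|\langle F,\psi\rangle|\ge0.45a$.

For $S\subseteq[d]$, let $\mathcal P_S$ be the space of functions that change sign under $x_l\mapsto x_l+\pi/2$ for $l\in S$, and are unchanged by this shift for $l\notin S$. These spaces are mutually orthogonal, and they span the functions that are $\pi$-periodic in every angle. Both $F$ and $\psi$ are of this kind. Put $\Lambda=\lceil rL/32\rceil$, and let $\Pi$ project onto the sum of the $\mathcal P_S$ with $\Lambda\le|S|\le d-\Lambda$.

We claim that $\Pi\psi=\psi$. Suppose that $\psi$ has a nonzero component in $\mathcal P_S$. Since $\psi$ depends only on the $\theta_j$, the set $S$ contains all or none of the $r$ angles of each qubit. Let $y_i$ be the parity of the number of qubits of block $i$ whose angles lie in $S$. Applying codeword flips shows that $y$ represents $\chi$. Thus more than $L/32$ blocks have odd parity. As $m$ is even, each of these blocks has at least $r$ angles inside $S$ and at least $r$ outside. This proves the claim, and so $\|\Pi F\|_2^2\ge0.2a^2>2\epsilon$.

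Obtain $F'$ from $F$ by a uniformly random permutation of the angles, followed by independent uniform shifts in $\{0,\pi/2\}$. Each $F'$ is again a target in the class, because a permutation reassigns rotations to qubits and a shift is a phase gate. For a unit vector $\phi$ in the range of $\Pi$, the shifts remove all cross terms. The permutation spreads the weight evenly over sets of equal size. Hence
$$\mathbb E\langle\phi,F'\rangle^2\le\sum_S\|\phi_S\|_2^2\;\mathbb E\|F'_S\|_2^2\le\|\Pi F\|_2^2\Big/\binom d\Lambda .$$
Given a function space $\mathcal H$, sum this over an orthonormal basis of $\Pi\mathcal H$. We obtain
$$\mathbb E\,\mathrm{dist}(F',\mathcal H)^2\ge\|\Pi F\|_2^2\Big(1-\dim\mathcal H\Big/\binom d\Lambda\Big).$$
This exceeds $\epsilon$ unless $\dim\mathcal H\ge\frac12\binom d\Lambda$. The bound is an average over circuits, so it also covers a random $\mathcal H$ drawn independently of the circuit. Finally, $\Lambda=\Omega(K/(\gamma\epsilon))$ and $\Lambda\le d/2$.

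**Part (c).** A circuit with $s=O(L^2)$ wires computes a codeword from its message, together with $g=(1+\chi)/2$. For $\epsilon\ge K^{0.99}$, we have $L\le K^{0.01}$ and $m\ge K^{0.99}$. The allowed range also forces $K\ge c^{-100}$. For small $c$, it follows that $Cs^4m^{1/3}\le\Delta/40$ and $Lm+Cs^2m^{2/3}\le K$. Equation (7) then implies Eq. (8) for this $g$, and the proof of (a) applies unchanged. ∎

### 1. Freezing of the Gibbs distribution (Proof of Lemma 3)

The terms $\zeta_j$ in $b_i$ are independent and symmetric, with $|\zeta_j|\le1/2$ and variance $\beta^2\ge1/C$. Let $\bar z_i=\sum_zG(z)z_i$.

Fix all terms except one $\zeta_j$ in block $i$. Then $\bar z_i=\tanh(\zeta_j/\Delta+a)$ for some $a\in[-\infty,\infty]$. Its derivative is $(1-\bar z_i^2)/\Delta$, which varies by a factor of at most $e^2$ over the range of $\zeta_j$. Since $\mathbb E\zeta_j=0$, the mean value theorem gives
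$$\mathbb E[\zeta_j\bar z_i]\ge\frac{\beta^2}{e^2\Delta}\,\mathbb E[1-\bar z_i^2].$$
Sum over the block and use $\mathbb E[b_i\bar z_i]\le\beta\sqrt m$. This gives $\mathbb E[1-\bar z_i^2]\le e^2\Delta/(\beta\sqrt m)$.

Two independent samples from $G$ differ with probability at least $\omega$, and in that case they differ in at least $D_{\mathcal C}$ places. Their expected distance is $\sum_i(1-\bar z_i^2)/2$. This proves the first claim.

For the second claim, it suffices to bound the error pointwise by $\Delta\min\{1,4\omega\}$. The bound $\Delta$ always holds, because $\Psi_g-\Psi_0\in[0,\Delta]$. If $\omega<1/4$, then
$$\Sigma:=\sum_{z\ne z^*}e^{(z-z^*)\cdot b/\Delta}\le4\omega/3<1/e .$$
Thus $z^*$ wins by more than $\Delta$, and the error for $\Psi$ vanishes. For the soft version,
$$0\le\Psi^{\rm soft}_g-z^*\cdot b-\Delta g(z^*)\le(e\Sigma)^\Delta\le e\Sigma\le4\omega .$$
The same holds for $g\equiv0$, and subtracting completes the proof. ∎

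### 2. A correlated Pauli channel (Proof of Lemma 4)

Add $L$ flag qubits in $|0\rangle$. The channel draws $z\in\mathcal C$ with probability $p_z\propto e^{\Delta g(z)/2}$ and writes $z$ on the flags with $X$ operators. Independently on each qubit of block $i$, with probability $1/2$, it applies $X$ if $z_i=1$ and $Y$ if $z_i=-1$.

Given $z$, such a qubit has purity $(1+u_j)/2$ or $(1+v_j)/2$, respectively. Different flag values are orthogonal, so
$$\mathrm{Tr}\rho_A^2=2^{-Lm}e^{\Gamma}\sum_zp_z^2\,e^{z\cdot b}.$$
This is the first claim.

For the second, draw $z$ uniformly. When $g(z)=1$, also apply $X$ with probability $1/2$ to a qubit $Q$ prepared in $|0\rangle$. Then $S_2(Q|A)=-\ln\sum_zG(z)2^{-g(z)}$. The sum is within $\omega/2$ of $2^{-g(z^*)}$, and $\ln$ is $2$-Lipschitz on $[1/2,1]$. ∎

### 3. Independent sets from the uncertainty relation (Proof of Lemma 5)

**The graph.** Create one vertex for each value of each wire, and one vertex for each local assignment that satisfies a gate. Join two vertices if they give opposite values to some wire. There are $V\le6s$ vertices. They form $s'$ cliques, one for each wire and one for each gate. Call an independent set *valid* if it meets every clique. Valid sets correspond exactly to evaluations of the circuit.

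Place $\ell=\lceil m^{2/3}\rceil$ data qubits on every edge, except that the edge between the two values of $z_i$ carries block $i$. One endpoint of an edge owns the $X$ coordinates of its qubits, and the other owns the $Y$ coordinates. On block $i$, the vertex $z_i=1$ owns the $X$ coordinates. Let $\deg\nu\ge\ell$ be the number of coordinates owned by $\nu$. Put
$$\mu=\mathbb E\ln(1+u_j),\qquad J=\mathbb E\ln\frac{(1+u_j)(1+v_j)}{1+u_j+v_j}.$$
Then $1/C\le J\le\mu$. The repulsion $J$ is positive because the combination of $X$ and $Y$ has weight $0$ rather than $u_jv_j$.

**The subspaces.** On the coordinates of each vertex $\nu$, impose
$$r_\nu=\big\lfloor(\mu\deg\nu-J\ell/2)/\ln2\big\rfloor$$
independent uniformly random parity checks. For $m\ge C$, we have $r_\nu\ge T$. These checks define $\mathcal G_0$. To obtain $\mathcal G_a$, drop the first $a$ checks of the vertex $o=\mathrm{true}$.

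Fix $a\in\{0,T\}$. For a vertex set $U$, let $r(U)$ count its remaining checks. Let $\alpha_j$ and $\alpha_j'$ indicate whether $U$ owns the $X$ and $Y$ coordinates of qubit $j$, and define
$$H(U)=\sum_j\ln(1+\alpha_ju_j+\alpha_j'v_j)-r(U)\ln2 .$$
Thus $2^{r(U)}e^{H(U)}$ is the total weight of the strings supported on the coordinates of $U$.

**Step 1: $\ln W_t$ is close to $\max_UH(U)$.** The Walsh transform of $w_j$ takes the values $1\pm u_j\pm v_j\ge0$. Hence $w$ is a nonnegative combination of characters, and for every subspace $\mathcal G$ and every string $P$,
$$w(P+\mathcal G)\le w(\mathcal G).\tag{9}$$
Among the strings supported on $U$, those that pass the checks form a subspace of index at most $2^{r(U)}$. By Eq. (9), the ratio $\varrho=W_t/\max_Ue^{H(U)}$ is at least $1$.

A string that is nonzero on exactly the vertices of $U$ passes with probability $2^{-r(U)}$. Averaging over the checks therefore gives $\mathbb E\varrho\le2^V$ at every $x$.

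This argument applies to each of the at most three enumerators in the lemma. Fix checks for which all three satisfy $\mathbb E_x\varrho\le3\cdot2^V$. The function $\ln^2(e\varrho)$ is concave for $\varrho\ge1$, so Jensen's inequality gives $\|\ln\varrho\|_2\le Cs$.

**Step 2: valid sets dominate.** Let $N(U)$ count the qubits with both owners in $U$. Then
$$\mathbb EH(U)=\tfrac12J\ell\,|U|-JN(U)+a\ln2\cdot\mathbf 1[(o=\mathrm{true})\in U]+\delta_U,\qquad0\le\delta_U\le V,$$
where $\delta_U$ comes from rounding. If $U$ contains $k$ edges, then $|U|\le s'+k$ and $N(U)\ge k\ell$. The first two terms therefore total $s'J\ell/2$ for valid $U$, and at most $(s'-1)J\ell/2$ otherwise.

For each edge and each nonzero pattern $(\alpha,\alpha')$, center the sum of $\ln(1+\alpha u_j+\alpha'v_j)$ over the qubits of that edge. Let $Y$ be the total of the absolute values of these centered sums. Let $Y'$ be the same total without the $L$ blocks. The summands are independent and bounded, so
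$$\|Y\|_4\le Cs^2\sqrt m,\qquad\|Y'\|_2\le Cs^2\sqrt\ell .$$
Also $|H(U)-\mathbb EH(U)|\le Y$ for every $U$. Using $(y-y_0)_+\le y^2/(4y_0)$, we obtain
$$0\le\max_UH(U)-\max_{U\text{ valid}}H(U)\le\big(2Y+\Delta+V-J\ell/2\big)_+\le\frac{(2Y+\Delta+V)^2}{2J\ell}.\tag{10}$$
The right-hand side has $2$-norm at most $Cs^4m^{1/3}$.

**Step 3: the value of a valid set.** For a valid set with wire values $z$ and $o$, the blocks contribute exactly $\Gamma+z\cdot b$, which has mean $Lm\mu$. Hence, up to an error of at most $Y'+V$,
$$H(U)=c_0+\Gamma+z\cdot b+a\ln2\cdot\mathbf 1[o=\mathrm{true}],\qquad c_0=s'J\ell/2-Lm\mu .$$
Maximizing gives $c_0+\Gamma+\Psi_0$ for $a=0$, and $c_0+\Gamma+\Psi_g$ for $a=T$. With Steps 1 and 2, this proves the first two claims.

**Step 4: the second moment when $t=4$.** Define $H'$ with the same checks and the weights $u_j'=\sqrt{u_j}$, $v_j'=\sqrt{v_j}$ of $W_2$. Since $u_j'+v_j'=\kappa^2$, the value of $H'$ on the full vertex set is constant. Moreover, $u_j'(1+v_j')\le1$, so
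$$\frac{1+u_j'+v_j'}{1+v_j'}\ge1+u_j .$$
The same holds with $u$ and $v$ exchanged. Adding a vertex $\nu$ to any set therefore raises $\mathbb EH'$ by at least $\mu\deg\nu-r_\nu\ln2\ge J\ell/2$.

The argument for Eq. (10) now shows that $\max_UH'(U)$ exceeds its value on the full set by a term of $2$-norm at most $Cs^4m^{1/3}$. Step 1 completes the proof. ∎

## SM D. Hardness at every noise strength (Proof of Theorem 3)

We may assume that $\eta\le1/3$. Apply Lemma 5 with $r=1$ to a verifier circuit for $\mathcal L$, with instance $z$, a free witness and $s=\mathrm{poly}(L)$ wires. The resulting quantum circuits are elementary. Here $\mathcal C=\{\pm1\}^L$, $D_{\mathcal C}=1$, and $g$ is the indicator of $\mathcal L$. Also $z_i^*=\mathrm{sign}(b_i)$ is uniform and $\Psi_0=\sum_i|b_i|$.

Let $\Delta=T\ln2$ with $T=\lceil m^{1/2-\eta/4}\rceil$. The errors in Lemmas 3 and 5, divided by $\Delta$, are at most
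$$C\big(s^4m^{-1/12}+\sqrt L\,m^{-\eta/8}\big).\tag{11}$$
Choosing $m$ to be a large polynomial in $L$ makes this smaller than any prescribed inverse polynomial. It also ensures that $|A|\le2Lm$ and $|A|^{1-\eta}=o(\Delta^2)$.

**Part (a).** Take $t=2$ and put $I_a=\ln W_2(\mathcal G_{a+1})-\ln W_2(\mathcal G_a)$. By Eq. (9), $0\le I_a\le\ln2$. By Lemmas 3 and 5, $\sum_{a<T}I_a$ equals $T\ln2\cdot g(z^*)$ up to $\Delta$ times the error in Eq. (11).

At each $x$, the differences $I_a-g(z^*)\ln2$ all have the same sign, because $g\in\{0,1\}$. Their absolute values therefore add up to the absolute error of the sum. Consequently, some $a$ satisfies
$$\mathbb E|I_a-g(z^*)\ln2|\le1/L .$$

Choose a Pauli $P_0$ that generates $\mathcal G_a^\perp$ together with $\mathcal G_{a+1}^\perp$. Prepare the state of $\mathcal G_{a+1}$ on $A$. Then let $Q$ be one half of a Bell pair, and apply $P_0$ to $A$ controlled on $Q$.

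The joint state of $QA$ has Rényi entropy $\ln2$ plus that of the state of $\mathcal G_{a+1}$. The marginal on $A$ is the state of $\mathcal G_a$. Hence $S_2(Q|A)=\ln2-I_a$, which proves (a).

**Part (b).** Suppose that $h$ is a polynomial-size surrogate. For $S_2(Q|A)$, compare $h(x)$ with $(\ln2)/2$. By (a) and Markov's inequality, this determines $g(z^*)$ except with probability
$$(2/\ln2)^2\big(0.1+o(1)\big)^2<0.1 .$$
For $S_2(A)$ or $M_2(A)$, compare $h(x)$ with $\mathrm{const}-\Gamma-\sum_i|b_i|-\Delta/2$. By Eqs. (7) and (11), this fails with probability $o(1)$. In all cases, the threshold is invariant under block flips.

Given $z\in\{\pm1\}^L$, obtain $x^z$ from $x$ by flipping the blocks in which $z_i^*(x)\ne z_i$. Then $z^*(x^z)=z$. If $x$ and $z$ are independent and uniform, then $x^z$ is uniform. By averaging, there is a fixed $x$ for which the comparison at $x^z$ is correct for 90% of all $z$.

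For this $x$, the threshold is a constant. Each angle of $x^z$ takes at most two values, selected by one bit of $z$. Hard-wiring the required digits gives a polynomial-size Boolean circuit that decides $\mathcal L$ on 90% of its inputs. The finitely many small lengths are handled by lookup tables.

Finally, let $f$ be a one-way permutation secure against polynomial-size circuits. The language
$$\{(y,y'):f^{-1}(y)\cdot y'=1\bmod2\}$$
lies in NP. By the Goldreich–Levin theorem [19], polynomial-size circuits cannot decide it on uniform inputs with constant advantage over $1/2$. This contradicts the conclusion just proved. ∎
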